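\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage{appendix}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
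\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharp Comparison Principle for Robust Control\\ with Gradient Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hamilton-Jacobi-Bellman-Isaacs equation with gradient uncertainty (GU-HJBI) introduced by Qi (2025). That paper states a comparison principle for bounded solutions, globally Lipschitz data and uniformly elliptic diffusion, and leaves the degenerate case open. We prove comparison with no ellipticity and with no growth condition on the locally Lipschitz drift and diffusion, for every positive discount rate. Suppose that the running cost is at least $-\ell(|x|)$, and let $\omega(r)$ be the maximum of a subsolution minus the minimum of a supersolution on the ball of radius $r$. The subsolution lies below the supersolution whenever
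\[
\int^\infty \frac{e^{-2\eta\,\omega(r)}}{\ell(r)}\,dr=\infty,
\]
where $\eta$ is the robustness parameter. This test is sharp in every dimension $n\ge2$: for any growth rates that make the integral converge, we construct a uniformly elliptic problem with two smooth solutions. The effect is due to gradient uncertainty, since without it uniqueness fails even for bounded solutions and bounded costs. We also obtain necessary and sufficient conditions for existence, which correct the earlier existence theorem.
\end{abstract}

\noindent\textbf{Subject Classifications:} \\
\textbf{Dynamic programming/optimal control:} robust control with unbounded coefficients. \\
\textbf{Stochastic models:} degenerate diffusions, uniqueness classes for viscosity solutions. \\
\textbf{Games/group decisions, stochastic:} Isaacs equations in the whole space.

\section{Introduction}
\label{sec:introduction}

In robust control, a decision maker guards against an adversary who distorts the drift of the state and pays an entropy penalty for doing so \citep{HansenSargent2008}. \citet{Qi2025} gave the adversary a second instrument, a bounded perturbation of the gradient of the value function. The perturbation models the error made when values are learned from data. The resulting dynamic programming equation is the GU-HJBI equation. The model is specified through this equation, so it determines a value only if the equation has a unique solution.

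The comparison principle of \citet[Theorem 4.3]{Qi2025} concerns bounded solutions, and it assumes globally Lipschitz data and uniform ellipticity. Ellipticity excludes any system in which some coordinate receives no noise, such as a mechanical system with a noisy actuator. Its removal is posed as an open problem in \citet[Remark 4.6]{Qi2025}. The global Lipschitz condition excludes polynomial dynamics. One might expect some condition of this kind to be unavoidable, because a state that reaches infinity in finite time normally destroys uniqueness even for a linear equation. We therefore ask:

\textit{Which conditions on the dynamics, the cost and the solution does uniqueness for the GU-HJBI equation require?}

We show that local Lipschitz continuity is all that is needed of the dynamics. Gradient uncertainty charges the controller for every displacement of the state, and the charge grows with the coefficients. It takes the place of a non-explosion condition. What remains is a trade-off between the growth of the solution and the negative part of the running cost, and we determine this trade-off exactly.

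\subsection{Related Literature and Contributions}

\paragraph{Gradient Uncertainty.} The equation and the problem of its well-posedness are due to \citet{Qi2025}. Our proofs do not use the results of that paper. The argument in its Appendix C treats the gradients and Hessians produced by doubling the variables as bounded, which they need not be. Corollary \ref{cor:qi} below shows that its comparison statement is nevertheless true.

\paragraph{Quadratic Hamiltonians.} Changes of unknown are a classical route to uniqueness under quadratic growth in the gradient. See \citet{BarlesMurat1995} for weak solutions, \citet{Kobylanski2000} for bounded viscosity solutions, and \citet{FlemingSoner2006} for the logarithmic transformation of risk-sensitive control. We borrow this idea. For bounded Lipschitz data, the logarithmic transformation and the theory of \citet{CIL1992} already remove ellipticity from the GU-HJBI equation. The difficulty lies at infinity, where the transformed drift may grow quadratically even under the assumptions of \citet{Qi2025}.

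The closest whole-space results that we know are those of \citet{DaLioLey2006} and \citet{KoikeLey2011}. The first treats parabolic Bellman-Isaacs equations whose drift and diffusion grow at most linearly. The second treats stationary equations whose drift and diffusion grow sublinearly, or linearly if the discount rate is large. Both require the quadratic term to be at most $C|p|^2$ uniformly in the state, which here would mean a bounded diffusion. Under these restrictions they allow polynomially growing solutions, so our theorem does not contain theirs. Theorem \ref{thm:sharp} shows that no polynomial uniqueness class survives when the restrictions are dropped.

\paragraph{Coefficients of Fast Growth.} Superlinear coefficients are usually handled by assuming a Lyapunov function. Examples are \citet{HHJ2015} for degenerate Kolmogorov equations and \citet{DFKN2025} for integro-differential Bellman equations. We make no such assumption, and our controlled dynamics may explode.

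\paragraph{Main Contributions.}
\begin{enumerate}
\item \textbf{Comparison:} We prove comparison for degenerate, locally Lipschitz dynamics of arbitrary growth, under an integral test that admits unbounded solutions (Theorem \ref{thm:comparison}). A special case settles the open problem of \citet{Qi2025}.
\item \textbf{Sharpness:} For $n\ge2$ the test is necessary for uniqueness over this class of data, even for smooth solutions of uniformly elliptic problems (Theorem \ref{thm:sharp}).
\item \textbf{A Scaling Inequality:} The main new tool is an inequality for the robust Hamiltonian whose constants do not depend on the drift or the diffusion (Proposition \ref{prop:scaling}).
\item \textbf{Existence:} We characterize solvability and give explicit criteria in terms of the data (Theorem \ref{thm:existence} and Proposition \ref{prop:explicit}).
\end{enumerate}

Section \ref{sec:formulation} fixes the setting, and Section \ref{sec:structure} develops the scaling inequality. Section \ref{sec:wellposed} contains the comparison and existence theorems, and Section \ref{sec:sharp} the converse. Section \ref{sec:geometry} discusses the role of the uncertainty set, and Section \ref{sec:conclusion} concludes. The longer proofs are given in full in the Appendices.

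\section{Problem Formulation and Background}
\label{sec:formulation}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, and $B_r$ for the closed ball of radius $r$ centered at the origin of $\R^n$. Controls $a$ range over a nonempty compact set $\U\subset\R^k$. The discount rate $\rho>0$ and the robustness parameter $\eta>0$ are arbitrary.

\subsection{The Data}

\begin{assumption}[Local Regularity] \label{ass:data}
The drift $f:\R^n\times\U\to\R^n$, the diffusion $\sigma:\R^n\times\U\to\R^{n\times m}$ and the cost $L:\R^n\times\U\to\R$ are continuous. On each ball, $f$ and $\sigma$ are Lipschitz in $x$, uniformly in $a$.
\end{assumption}

\begin{assumption}[Uncertainty Set] \label{ass:set}
The set $\Delta\subset\R^n$ is compact and convex, $\Delta=-\Delta$, and $B_\epsilon\subset\Delta$ for some $\epsilon>0$.
\end{assumption}

Both assumptions are in force throughout. The basic example is $\Delta=B_\epsilon$. We also fix a nondecreasing function $\ell:[0,\infty)\to[1,\infty)$ such that
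\begin{equation} \label{eq:ell}
L(x,a)\ge-\ell(|x|)\qquad\text{for all }(x,a).
\end{equation}
Such a function always exists, and it can be taken constant if $L$ is bounded below.

\subsection{The Equation and Its Viscosity Solutions}

Put $S=\sigma\sigma^T$ and
\begin{align*}
\cG(x,a,p)&\coloneqq\max_{\delta\in\Delta}\Big[(p+\delta)^Tf(x,a)+\frac\eta2\,|\sigma(x,a)^T(p+\delta)|^2\Big],\\
\cH(x,p,X,a)&\coloneqq L(x,a)+\tfrac12\Tr\big(S(x,a)X\big)+\cG(x,a,p),\\
H(x,p,X)&\coloneqq\min_{a\in\U}\cH(x,p,X,a).
\end{align*}
The function $H$ is continuous, and nondecreasing in $X$. The GU-HJBI equation, in the reduced form of \citet{Qi2025}, is
\begin{equation} \label{eq:pde}
\rho V=H(x,\nabla V,D^2V)\qquad\text{in }\R^n .
\end{equation}

We say that $\phi$ touches $V$ from above (below) at $x$ if $\phi$ is $C^2$ near $x$, $\phi(x)=V(x)$, and $\phi\ge V$ ($\phi\le V$) near $x$.

\begin{definition}[Viscosity Solution]
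A \textbf{subsolution} of \eqref{eq:pde} is an upper semicontinuous $u:\R^n\to\R$ such that $\rho u(x)\le H(x,\nabla\phi(x),D^2\phi(x))$ whenever $\phi$ touches $u$ from above at $x$. A \textbf{supersolution} is a lower semicontinuous $v:\R^n\to\R$ that satisfies the reverse inequality whenever $\phi$ touches $v$ from below. A \textbf{solution} is a function that is both.
\end{definition}

\begin{remark}[Normalization] \label{rem:normal}
Multiplying $V$, $L$ and $\Delta$ by $\eta$ turns \eqref{eq:pde} into the same equation with $\eta=1$. The function $\ell$ may then be replaced by $\max\{1,\eta\}\ell$. It therefore suffices to prove Theorems \ref{thm:comparison} and \ref{thm:sharp} for $\eta=1$.
\end{remark}

\section{Structure of the GU-HJBI Hamiltonian}
\label{sec:structure}

In this section $\eta=1$. Whole-space comparison arguments usually add a small penalization to the supersolution. This creates errors proportional to $|f|$ and $\norm{\sigma}^2$, on which we have no bound. The next inequality shows that stretching the gradient by a factor $\theta>1$ absorbs these errors. The only price is a multiple of $|\sigma^Tp|^2$.

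\begin{proposition}[Scaling Inequality] \label{prop:scaling}
Fix $(x,a)$ and omit it from the notation. Let $0<2\gamma\le d\le1$ and $\theta=1+d$. For all $p,w\in\R^n$ with $|w|\le\epsilon\gamma/6$,
\begin{equation} \label{eq:scaling}
\cG(\theta p+w)+\frac{\epsilon^2\gamma}{12}\norm{\sigma}^2\le\theta\,\cG(p)+\frac12\,(2d+d^2+4\gamma)\,|\sigma^Tp|^2 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:scaling}. Both error terms are absorbed by a slight enlargement of $\Delta$, and the enlargement is paid for by comparing the opposite perturbations $\delta$ and $-\delta$.
\end{proof}

A concave change of unknown produces a negative multiple of $|\sigma^Tp|^2$ through the second-order term, and so it can pay this price. Set
\[
c_*\coloneqq\min\Big\{1,\ \frac\epsilon6,\ \frac{\epsilon^2}{6(n+1)}\Big\}.
\]

\begin{proposition}[Change of Unknown] \label{prop:change}
Let $v$ be a supersolution, let $\Theta=\Theta(x,s)\in C^2(\R^n\times\R)$ satisfy $\Theta_s\ge1$, and put $V(x)=\Theta(x,v(x))$. Let $y\in\R^n$ and $d=\Theta_s(y,v(y))-1$. Suppose that, for some $\gamma>0$, the following hold at $(y,v(y))$:
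\begin{equation} \label{eq:conditions}
\begin{gathered}
2\gamma\le d\le1,\qquad \Theta_{ss}\le-(2d+d^2+5\gamma),\\
\max\big\{|\nabla_x\Theta|,\ |\nabla_x\Theta_s|,\ \norm{D_x^2\Theta}\big\}\le c_*\gamma .
\end{gathered}
\end{equation}
If $\phi$ touches $V$ from below at $y$, then
\[
H(y,\nabla\phi(y),D^2\phi(y))\le\rho v(y)+d\,\big(\rho v(y)+\ell(|y|)\big).
\]
\end{proposition}
\begin{proof}
This follows from the chain rule and \eqref{eq:scaling}. See Appendix \ref{app:change}.
\end{proof}

\section{Well-Posedness of the GU-HJBI Equation}
\label{sec:wellposed}

\subsection{Comparison Principle and Uniqueness}

\begin{theorem}[Comparison Principle] \label{thm:comparison}
Let Assumptions \ref{ass:data} and \ref{ass:set} hold, and let $\ell$ satisfy \eqref{eq:ell}. Let $u$ be a subsolution and $v$ a supersolution of \eqref{eq:pde}, and put $\omega(r)=\max_{B_r}u-\min_{B_r}v$. If
\begin{equation} \label{eq:test}
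\int_1^\infty\frac{e^{-2\eta\,\omega(r)}}{\ell(r)}\,dr=\infty,
\end{equation}
then $u\le v$ in $\R^n$.
\end{theorem}
\begin{proof}
The full proof is in Appendix \ref{app:comparison}. Proposition \ref{prop:change} yields a barrier on each sufficiently wide annulus. The barrier shows that $M(r)=\max_{B_r}(u-v)$, once positive, increases across such annuli at a rate at least of order $e^{2\eta(M-\omega)}/\ell$. Summing these increments shows that the integral in \eqref{eq:test} converges.
\end{proof}

\begin{corollary}[The Degenerate Case] \label{cor:qi}
Suppose that $L(x,a)\ge-C(1+|x|)$. Then every subsolution that is bounded above lies below every supersolution that is bounded below. In particular, Theorem 4.3 and Corollary 4.4 of \citet{Qi2025} hold without uniform ellipticity.
\end{corollary}
\begin{proof}
Here $\omega$ is bounded above and $\ell$ can be taken affine, so \eqref{eq:test} holds. In \citet{Qi2025}, the data $f,\sigma,L$ are continuous and globally Lipschitz in $x$, uniformly over the compact set $\U$. This implies Assumption \ref{ass:data} and the lower bound on $L$.
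\end{proof}

\begin{remark}[Solutions of Faster Growth]
The class of equations is invariant under subtraction of any $\psi\in C^2(\R^n)$. Indeed, $V-\psi$ solves \eqref{eq:pde} with drift $f+\eta S\nabla\psi$ and cost
\[
L+\nabla\psi^Tf+\tfrac12\Tr(SD^2\psi)+\tfrac\eta2|\sigma^T\nabla\psi|^2-\rho\psi,
\]
and these data again satisfy Assumption \ref{ass:data}. Theorem \ref{thm:comparison} thus also holds with $\omega$ computed from $u-\psi$ and $v-\psi$, and with $\ell$ computed from this cost.
\end{remark}

\subsection{Existence of a Solution}

Given nondecreasing $g_-,g_+:[0,\infty)\to[0,\infty)$, let $\mathcal C(g_-,g_+)$ be the class of functions $V$ such that, for some constant $C$,
\[
-g_-(|x|)-C\le V(x)\le g_+(|x|)+C\qquad\text{for all }x.
\]

\begin{theorem}[Existence and Uniqueness] \label{thm:existence}
Let $g_\pm$ be continuous with $\int_1^\infty e^{-2\eta(g_-+g_+)}\ell^{-1}\,dr=\infty$. Then \eqref{eq:pde} has at most one solution in $\mathcal C(g_-,g_+)$. It has one if and only if this class contains a subsolution and a supersolution.
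\end{theorem}
\begin{proof}
Any subsolution and supersolution in the class satisfy \eqref{eq:test}, which gives uniqueness. The condition for existence is clearly necessary. Conversely, let $\underline V$ and $\overline V$ be a subsolution and a supersolution in the class. They are locally bounded, and $\underline V\le\overline V$ by Theorem \ref{thm:comparison}. For a continuous degenerate elliptic equation, Perron's method (\citealp{Ishii1987}; \citealp[Section 4]{CIL1992}) provides a function $V$ between any such pair whose upper semicontinuous envelope $V^*$ is a subsolution and whose lower semicontinuous envelope $V_*$ is a supersolution. Both envelopes belong to the class, since $g_\pm$ are continuous. Theorem \ref{thm:comparison} gives $V^*\le V_*$, so $V$ is continuous and is a solution.
\end{proof}

For costs that are bounded below, the criterion can be made explicit.

\begin{proposition}[Explicit Criteria] \label{prop:explicit}
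Let $L$ be bounded below and put $g(r)=\frac1{2\eta}\log(1+r)$.
\begin{enumerate}
\item[(a)] If $H(x,0,0)\le\rho g(|x|)+C$, then \eqref{eq:pde} has exactly one solution in $\mathcal C(0,g)$.
\item[(b)] Equation \eqref{eq:pde} has exactly one bounded solution if
\begin{equation} \label{eq:safe}
\sup_{x\in\R^n}\ \min_{a\in\U}\big(L(x,a)+|f(x,a)|+\norm{\sigma(x,a)}^2\big)<\infty .
\end{equation}
\item[(c)] If $f,\sigma,L$ are globally Lipschitz in $x$, uniformly in $a$, then \eqref{eq:safe} is also necessary for a bounded solution to exist.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:explicit}.
\end{proof}

\begin{remark}[On the Earlier Existence Theorem]
Condition \eqref{eq:safe} asks for one moderate control at each state and does not restrict the others. Theorem 4.5 of \citet{Qi2025} asserts that a bounded solution exists without any such condition. By part (c), this fails for $f=-x$, $\sigma=I$, $L=0$, although these data meet all the hypotheses made there.
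\end{remark}

\section{Sharpness of the Integral Test}
\label{sec:sharp}

We now show that \eqref{eq:test} cannot be weakened, even if uniform ellipticity is restored.

\begin{theorem}[Failure of Uniqueness] \label{thm:sharp}
Let $n\ge2$ and $\rho,\eta>0$, and let $\Delta$ satisfy Assumption \ref{ass:set}. Let $g:[0,\infty)\to[0,\infty)$ and $\ell:[0,\infty)\to[1,\infty)$ be nondecreasing with
\begin{equation} \label{eq:converge}
\int_1^\infty\frac{e^{-2\eta\,g(r)}}{\ell(r)}\,dr<\infty .
\end{equation}
Then there are smooth $f$ and $\sigma$ and a locally Lipschitz $L$, with $\U=[0,1]^2$ and $m=n$, and constants $\nu,C>0$, such that
\[
\sigma\sigma^T\ge\nu I,\qquad L\ge-C\ell(|x|),\qquad |f|+\norm{\sigma}^2+|L|\le C\ell(|x|)\,e^{2\eta g(|x|)},
\]
and such that \eqref{eq:pde} has two $C^\infty$ solutions $u,v\in\mathcal C(0,g)$ with $0<u-v\le C$.
\end{theorem}
\begin{proof}
The two solutions are given by explicit formulas in Appendix \ref{app:sharp}.
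\end{proof}

Theorems \ref{thm:comparison} and \ref{thm:sharp} together give a characterization.

\begin{corollary}[Uniqueness Classes]
Fix $n\ge2$, $\rho$, $\eta$, $\Delta$, and nondecreasing functions $g\ge0$ and $\ell\ge1$. Solutions of \eqref{eq:pde} are unique in $\mathcal C(0,g)$ for all data that satisfy Assumption \ref{ass:data} and $L\ge-C\ell(|x|)$ for some $C$, if and only if the integral in \eqref{eq:converge} diverges.
\end{corollary}

The table lists the main cases, with $C$ an arbitrary constant and $r$ large.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Lower bound on $L$} & \textbf{Growth $g(r)$} & \textbf{Uniqueness class if and only if}\\
\midrule
$-C$ & $c\log r$ & $c\le1/(2\eta)$\\
$-C(1+|x|)^\alpha$, $0<\alpha<1$ & $c\log r$ & $c\le(1-\alpha)/(2\eta)$\\
$-C(1+|x|)$ & $c\log\log r$ & $c\le1/(2\eta)$\\
$-C\ell(|x|)$ & bounded & $\int^\infty dr/\ell(r)=\infty$\\
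\bottomrule
\end{tabular}
\end{center}

The counterexamples need only slightly superlinear coefficients. For instance, $\ell=1$ and $e^{2\eta g(r)}=(e+r)\log^2(e+r)$ give two solutions of logarithmic growth for a problem with $|f|+\norm{\sigma}^2=O(|x|\log^2|x|)$.

\section{Uncertainty Geometry and Interpretation}
\label{sec:geometry}

\subsection{The Threshold Does Not Depend on the Uncertainty Set}

Assumption \ref{ass:set} covers the balls, boxes and ellipsoids considered by \citet[Section 7]{Qi2025}. By Theorems \ref{thm:comparison} and \ref{thm:sharp}, the threshold depends on neither the shape nor the size of $\Delta$. The exponent $2\eta$ can be traced to \eqref{eq:conditions}. With $\gamma=0$ and $\eta$ restored, the borderline change of unknown solves $\Theta''=-\eta((\Theta')^2-1)$. One solution is $\Theta(s)=\eta^{-1}\log\sinh(\eta s)$, whose excess slope $\Theta'-1$ decays like $e^{-2\eta s}$. This excess slope limits the gradient of the penalization that can be absorbed at height $s$.

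\subsection{Failure Without Gradient Uncertainty}

The theorem has no analogue in classical robust control, where $\Delta=\{0\}$.

\begin{proposition}
There are smooth data with $n=1$, $\sigma=1$ and bounded $L\ge0$ for which \eqref{eq:pde} has two distinct bounded solutions when $\Delta=\{0\}$, and exactly one bounded solution when $\Delta=[-\epsilon,\epsilon]$, for every $\epsilon>0$.
\end{proposition}
\begin{proof}
Let $w(x)=2+\arctan x$, so that $0<w<4$, $w'>0$ and $|w''|\le1$. Take $\U=\{0,1\}$ and
\[
f(x,0)=0,\quad L(x,0)=4\rho+1,\qquad f(x,1)=\frac{\rho w-\frac12w''-\frac\eta2(w')^2}{w'},\quad L(x,1)=0 .
\]
When $\Delta=\{0\}$, both $V=0$ and $V=w$ solve \eqref{eq:pde}, with the minimum attained at $a=1$. When $\epsilon>0$, the control $a=0$ verifies \eqref{eq:safe}, and Proposition \ref{prop:explicit}(b) applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Comparison for the GU-HJBI equation requires neither ellipticity nor a bound on the growth of the dynamics. Any positive amount of gradient uncertainty yields uniqueness under the test \eqref{eq:test}, and this test is exact for locally Lipschitz dynamics in dimension $n\ge2$. We do not claim that it is optimal in dimension one, or within the smaller class of globally Lipschitz data. The exact uniqueness classes in those two settings remain to be determined.

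\newpage
\begin{appendices}
\part*{Appendices}

\section{Proof of Proposition \ref{prop:scaling}} \label{app:scaling}
\begin{proof}
Put $\Phi(q)=q^Tf+\frac12|\sigma^Tq|^2$ and $\cG_t(p)=\max_{\delta\in\Delta}\Phi(p+t\delta)$ for $t\ge0$. Then $\cG_1=\cG$, and $t\mapsto\cG_t(p)$ is convex and nondecreasing. Let $\mu=\sqrt{1+\gamma}$, so that $1+\gamma/3\le\mu<\theta$.

\textbf{Step 1: Enlarging the uncertainty set.}
For any $q\in\R^n$ we have
\[
\tfrac12\Phi(q+\delta)+\tfrac12\Phi(q-\delta)=\Phi(q)+\tfrac12|\sigma^T\delta|^2 .
\]
Since $B_\epsilon\subset\Delta$, it follows that $\cG_1(q)-\cG_0(q)\ge\frac12\epsilon^2\norm{\sigma}^2$. By convexity in $t$,
\[
\cG_{1+\gamma/3}(q)-\cG_{1+\gamma/6}(q)\ge\frac\gamma6\big(\cG_1(q)-\cG_0(q)\big)\ge\frac{\epsilon^2\gamma}{12}\norm{\sigma}^2 .
\]
Moreover $w\in\frac\gamma6\Delta$, so $w+\Delta\subset(1+\frac\gamma6)\Delta$ and $\cG(q+w)\le\cG_{1+\gamma/6}(q)$. Taking $q=\theta p$, we see that the left side of \eqref{eq:scaling} is at most $\cG_\mu(\theta p)$.

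\textbf{Step 2: Removing the factor $\theta$.}
Fix $\delta\in\Delta$ and put $t=\mu/\theta\in(0,1)$, $Z=\sigma^Tp$ and $\zeta=\sigma^T\delta$. As $\Phi$ is quadratic,
\begin{align*}
\Phi(\theta p+\mu\delta)&=\theta\,\Phi(p+t\delta)+\tfrac12\theta d\,|Z+t\zeta|^2,\\
\Phi(p+t\delta)&=\tfrac{1+t}2\,\Phi(p+\delta)+\tfrac{1-t}2\,\Phi(p-\delta)-\tfrac12(1-t^2)|\zeta|^2 .
\end{align*}
Both $\delta$ and $-\delta$ belong to $\Delta$. Hence
\begin{align*}
2\big[\Phi(\theta p+\mu\delta)-\theta\,\cG(p)\big]
&\le\theta d\,|Z+t\zeta|^2-\theta(1-t^2)|\zeta|^2\\
&=\theta d\,|Z|^2+2d\mu\,Z^T\zeta-(d-\gamma)|\zeta|^2\\
&\le\Big(d+d^2+\frac{(1+\gamma)d^2}{d-\gamma}\Big)|Z|^2 .
\end{align*}
Since $d\ge2\gamma$, we have $d^2/(d-\gamma)\le d+2\gamma$. Since $d+2\gamma\le2$, we have $(1+\gamma)(d+2\gamma)\le d+4\gamma$. The last coefficient is thus at most $2d+d^2+4\gamma$. Maximizing over $\delta$ and using Step 1 gives \eqref{eq:scaling}.
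\end{proof}

\section{Proof of Proposition \ref{prop:change}} \label{app:change}
\begin{proof}
Each map $\Theta(x,\cdot)$ is an increasing diffeomorphism of $\R$. By the implicit function theorem, $\phi(x)=\Theta(x,\xi(x))$ for a $C^2$ function $\xi$, and $\xi$ touches $v$ from below at $y$. Put $p=\nabla\xi(y)$, $X=D^2\xi(y)$ and $\theta=1+d$. Then $H(y,p,X)\le\rho v(y)$, and
\begin{align*}
\nabla\phi(y)&=\theta p+\nabla_x\Theta,\\
D^2\phi(y)&=\theta X+\Theta_{ss}\,pp^T+p(\nabla_x\Theta_s)^T+(\nabla_x\Theta_s)p^T+D^2_x\Theta .
\end{align*}
Fix $a\in\U$, evaluate the data at $(y,a)$, and put $Z=\sigma^Tp$. By \eqref{eq:conditions} and the definition of $c_*$,
\begin{align*}
\tfrac12\Tr(SD^2\phi)
&\le\tfrac\theta2\Tr(SX)+\tfrac12\Theta_{ss}|Z|^2+c_*\gamma\,|Z|\norm{\sigma}+\tfrac n2c_*\gamma\norm{\sigma}^2\\
&\le\tfrac\theta2\Tr(SX)-\tfrac12(2d+d^2+4\gamma)|Z|^2+\tfrac{\epsilon^2\gamma}{12}\norm{\sigma}^2 ,
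\end{align*}
where we used $2|Z|\norm\sigma\le|Z|^2+\norm\sigma^2$. Adding \eqref{eq:scaling} with $w=\nabla_x\Theta$ gives
\[
\cH(y,\nabla\phi,D^2\phi,a)\le\theta\,\cH(y,p,X,a)-d\,L(y,a)\le\theta\,\cH(y,p,X,a)+d\,\ell(|y|).
\]
Minimizing over $a$ yields $H(y,\nabla\phi,D^2\phi)\le\theta\rho v(y)+d\,\ell(|y|)$.
\end{proof}

\section{Proof of Theorem \ref{thm:comparison}} \label{app:comparison}

By Remark \ref{rem:normal} we take $\eta=1$. The first lemma is the local part of the argument. It combines two standard devices, the exponential change of unknown and the doubling of variables.

\begin{lemma}[Local Comparison] \label{lem:local}
Let $u$ be upper and $V$ lower semicontinuous, both real-valued, and let $u-V$ have a local maximum at $x_0$. Let $h_1,h_2\in\R$ and $\varrho>0$ be such that:
\begin{enumerate}
\item[(i)] $H(x,\nabla\phi(x),D^2\phi(x))\ge h_1$ whenever $\phi$ touches $u$ from above at $x$ and $|x-x_0|+|u(x)-u(x_0)|<\varrho$;
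\item[(ii)] $H(y,\nabla\phi(y),D^2\phi(y))\le h_2$ whenever $\phi$ touches $V$ from below at $y$ and $|y-x_0|+|V(y)-V(x_0)|<\varrho$.
\end{enumerate}
Then $h_1\le h_2$.
\end{lemma}

\begin{proof}
Adding a constant to $V$, we may assume that $u(x_0)=V(x_0)$ and that $u\le V$ on a closed ball $N$ centered at $x_0$. Put $U_1=e^u$ and $U_2=e^V$. For $z>0$, expanding the square in $\cG$ gives
\begin{align*}
K(x,z,P,X)&\coloneqq z\,H\Big(x,\frac Pz,\frac Xz-\frac{PP^T}{z^2}\Big)\\
&=\min_{a\in\U}\max_{\delta\in\Delta}\Big\{z\big(L+\delta^Tf+\tfrac12|\sigma^T\delta|^2\big)+(f+S\delta)^TP+\tfrac12\Tr(SX)\Big\}.
\end{align*}

Let $(x_j,y_j)$ maximize $U_1(x)-U_2(y)-\frac j2|x-y|^2-|x-x_0|^4$ over $N\times N$. The maximum is nonnegative, $U_1$ is bounded above on $N$, and $U_2>0$. Thus $x_j-y_j\to0$. Semicontinuity and $U_1\le U_2$ then imply
\[
x_j,y_j\to x_0,\qquad j|x_j-y_j|^2\to0,\qquad U_1(x_j),\,U_2(y_j)\to z_0\coloneqq e^{u(x_0)} .
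\]
Put $P_j=j(x_j-y_j)$. For large $j$, the theorem on sums \citep[Theorem 3.2]{CIL1992} provides symmetric matrices $X_j,Y_j$ with
\[
\xi^TX_j\xi-\zeta^TY_j\zeta\le3j|\xi-\zeta|^2\qquad(\xi,\zeta\in\R^n),
\]
such that $(P_j+o(1),X_j+o(1))$ belongs to the closed superjet of $U_1$ at $x_j$ and $(P_j,Y_j)$ to the closed subjet of $U_2$ at $y_j$. The $o(1)$ terms are the derivatives of $|x-x_0|^4$ at $x_j$. Apply (i) and (ii) to logarithms of test functions and use the continuity of $K$. For large $j$ this gives
\[
h_1U_1(x_j)-h_2U_2(y_j)\le K\big(x_j,U_1(x_j),P_j+o(1),X_j+o(1)\big)-K\big(y_j,U_2(y_j),P_j,Y_j\big).
\]

We bound the right side uniformly in $(a,\delta)$. The difference of the zeroth-order terms tends to zero by uniform continuity. The field $f+S\delta$ is Lipschitz on $N$, so the first-order terms contribute at most $Cj|x_j-y_j|^2+o(1)$. Applying the matrix inequality to corresponding columns of $\sigma(x_j,a)$ and $\sigma(y_j,a)$ gives the same bound for the second-order terms. Letting $j\to\infty$, we obtain $(h_1-h_2)z_0\le0$.
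\end{proof}

From now on, $u$, $v$ and $\omega$ are as in Theorem \ref{thm:comparison}, and $M(r)=\max_{B_r}(u-v)$. Both $M$ and $\omega$ are finite and nondecreasing, and $M\le\omega$.

\begin{lemma}[Growth Across an Annulus] \label{lem:growth}
Let $m_0\in(0,1]$. There are $c_1,C_1>0$, depending only on $n,\epsilon,\rho,v(0)$ and $m_0$, with the following property. If $1\le r<R$ and $W$ satisfy
\[
M(r)\ge m_0,\qquad W\ge\omega(R)-M(r)+1,\qquad R-r\ge C_1W^2,
\]
then
\[
M(R)-M(r)\ge c_1(R-r)\,\frac{e^{-2W}}{\ell(R)} .
\]
\end{lemma}

\begin{proof}
Note that $W\ge1$. Set
\[
\alpha=\frac{c_*}{15e^2},\qquad C_1=\frac8\alpha,\qquad \beta=\frac{\rho m_0}{4\,(1+\rho+\rho|v(0)|)\,\ell(R)}\le\frac{m_0}4,\qquad s_*=\min_{B_R}v .
\]

\textbf{Step 1: The barrier.}
For $s\in\R$ define
\[
\psi(s)=\int_0^s\Big(e^{-2t}+\frac1W+e^{2(t-W)}\Big)dt,\qquad E(s)=e^{-2s-\psi(s)},\qquad k(s)=\int_s^\infty E(t)\,dt .
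\]
Since $E'\le-2E$, we have $0<k\le E/2$. In particular $k\le\frac12$ on $[0,\infty)$. On $[0,W]$ we have $0\le\psi\le2$, so
\begin{equation} \label{eq:E}
e^{-2-2s}\le E(s)\le e^{-2s}\qquad(0\le s\le W).
\end{equation}
Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$. With $t_0=(r+R)/2$, define for $t\ge0$
\[
A(t)=\beta\exp\Big(-\frac\alpha W\int_0^t\chi(\tau-t_0)\,d\tau\Big),\qquad
\varphi(t)=\alpha e^{-2W}\int_0^tA(\tau)\chi(\tau-r)\,d\tau .
\]
Both functions are constant on $[0,r]$. They satisfy $0<A\le\beta$, $\varphi\ge0$, and
\begin{equation} \label{eq:Aphi}
|A'|,\,|A''|\le3\alpha A/W,\qquad|\varphi'|,\,|\varphi''|\le3\alpha Ae^{-2W}.
\end{equation}
The barrier is
\[
\Theta(x,s_*+s)=s_*+s-A(|x|)\,k(s)+\varphi(|x|).
\]
It is smooth on $\R^n\times\R$, and $\Theta_s=1+AE\ge1$.

\textbf{Step 2: Conditions \eqref{eq:conditions} hold at $(x,s_*+s)$ for all $x\in\R^n$ and $s\in[0,W]$.}
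Here $d=AE\le\beta e^{-2s}\le1$. Take
\[
\gamma=\frac A5\Big(\frac EW+e^{-2-2W}\Big).
\]
By \eqref{eq:E} and $W\ge1$, we have $\gamma\le\frac25AE$, so $2\gamma\le d$. Again by \eqref{eq:E},
\[
-\Theta_{ss}=-AE'=2d+d\,e^{-2s}+\frac{AE}W+AEe^{2s}e^{-2W}\ge2d+d^2+5\gamma .
\]
The $x$-derivatives of $\Theta$ vanish for $|x|\le1$. For $|x|\ge1$, the Hessian of a radial function $F(|x|)$ has norm at most $\max\{|F'|,|F''|\}$. Hence \eqref{eq:Aphi} and $k\le E$ show that each of $|\nabla_x\Theta|$, $|\nabla_x\Theta_s|$ and $\norm{D_x^2\Theta}$ is at most
\[
3\alpha A\Big(\frac EW+e^{-2W}\Big)\le15e^2\alpha\gamma=c_*\gamma .
\]

\textbf{Step 3: There is no interior maximum.}
The function $V(x)=\Theta(x,v(x))$ is lower semicontinuous. Let $x_0$ maximize
\[
u-V=u-v+A(|x|)\,k(v-s_*)-\varphi(|x|)
\]
over $B_R$. Since $\varphi(|x|)=0$ on $B_r$, the maximum is at least $M(r)$. Therefore
\begin{equation} \label{eq:gap}
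(u-v)(x_0)\ge M(r)-\beta/2\ge m_0/2 .
\end{equation}
It follows that $s_0\coloneqq v(x_0)-s_*$ satisfies $0\le s_0\le\omega(R)-M(r)+\frac12<W$.

Suppose that $|x_0|<R$. The inverse of $\Theta(y,\cdot)$ is jointly continuous. So if $(y,V(y))$ is close to $(x_0,V(x_0))$, then $y\in B_R$ and $v(y)$ is close to $v(x_0)$, and in particular $v(y)-s_*\in[0,W]$. By Step 2, Proposition \ref{prop:change} applies at all such $y$. Put $d_0=A(|x_0|)E(s_0)$. For each $\iota>0$, the hypotheses of Lemma \ref{lem:local} then hold, for small $\varrho$, with
\[
h_1=\rho u(x_0)-\iota,\qquad h_2=\rho v(x_0)+d_0\big(\rho v(x_0)+\ell(R)\big)+\iota .
\]
We apply the lemma and let $\iota\to0$. Since $v(x_0)\le v(0)+s_0$ and $0<d_0\le\beta e^{-2s_0}$, we obtain
\[
\rho(u-v)(x_0)\le\beta e^{-2s_0}\big(\rho|v(0)|+\rho s_0+\ell(R)\big)\le\beta\,\ell(R)\big(1+\rho+\rho|v(0)|\big)=\frac{\rho m_0}4 .
\]
This contradicts \eqref{eq:gap}.

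\textbf{Step 4: The gain on the boundary.}
We conclude that $|x_0|=R$, whence
\[
M(r)\le M(R)+\tfrac12A(R)-\varphi(R).
\]
Since $R-r\ge8W^2/\alpha\ge4$, the intervals $[r+1,t_0]$ and $[t_0+1,R]$ each have length at least $(R-r)/4$. Thus
\[
\varphi(R)\ge\frac{\alpha\beta}4(R-r)e^{-2W},\qquad
A(R)\le\beta\exp\Big(-\frac{\alpha(R-r)}{4W}\Big)\le\beta e^{-2W}\le\frac{\alpha\beta}8(R-r)e^{-2W}.
\]
Therefore $M(R)-M(r)\ge\frac18\alpha\beta(R-r)e^{-2W}$. This is the claim, with $c_1=\frac18\alpha\beta\ell(R)$, which does not depend on $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
Suppose that $M(r_0)>0$ for some $r_0\ge1$, and take $m_0=\min\{1,M(r_0)\}$ in Lemma \ref{lem:growth}. For integers $i,j\ge0$, let
\[
J_{ij}=\big\{t\ge r_0:\ i\le M(t)<i+1,\quad j\le2(\omega(t)-i)+\log\ell(t)<j+1\big\}.
\]
By monotonicity these sets are intervals, possibly empty or reduced to a point. They partition $[r_0,\infty)$, because $\omega\ge M>0$ and $\ell\ge1$ there.

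Let $r<R$ belong to $J_{ij}$ and take $W=\omega(R)-i+1$. Then
\[
\omega(R)-M(r)+1\le W\le j+2,\qquad e^{-2W}/\ell(R)\ge e^{-j-3}.
\]
Either $R-r<C_1(j+2)^2$, or Lemma \ref{lem:growth} applies. In both cases,
\[
e^{-j}(R-r)\le C_1(j+2)^2e^{-j}+e^3c_1^{-1}\big(M(R)-M(r)\big).
\]
Taking the supremum over $r$ and $R$ bounds the length $|J_{ij}|$:
\[
e^{-j}|J_{ij}|\le C_1(j+2)^2e^{-j}+e^3c_1^{-1}\osc_{J_{ij}}M .
\]
For fixed $i$, the $J_{ij}$ are disjoint intervals on which the monotone function $M$ takes values in $[i,i+1)$. So the oscillations sum to at most $1$, and $\sum_je^{-j}|J_{ij}|\le C_2$ with $C_2$ independent of $i$. On $J_{ij}$ we have $e^{-2\omega}/\ell\le e^{-2i-j}$. Consequently
\[
\int_{r_0}^\infty\frac{e^{-2\omega(t)}}{\ell(t)}\,dt\le\sum_{i\ge0}e^{-2i}\sum_{j\ge0}e^{-j}|J_{ij}|\le C_2\sum_{i\ge0}e^{-2i}<\infty .
\]
The integrand is bounded on $[1,r_0]$, so this contradicts \eqref{eq:test}. Hence $M\le0$ everywhere, that is, $u\le v$.
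\end{proof}

\section{Proof of Proposition \ref{prop:explicit}} \label{app:explicit}
\begin{proof}
We take $\ell$ constant. For $t>0$, choosing $q$ along $f$, or along a top eigenvector of $S$ with the sign that makes $q^Tf\ge0$, gives
\begin{equation} \label{eq:coercive}
\max_{|q|\le t}\Big[q^Tf+\frac\eta2|\sigma^Tq|^2\Big]\ge\max\Big\{t|f|,\frac{\eta t^2}2\norm\sigma^2\Big\}\ge\frac t2|f|+\frac{\eta t^2}4\norm{\sigma}^2 .
\end{equation}
Hence $\cG(x,a,0)$ lies between two positive constant multiples of $|f|+\norm\sigma^2$. In particular $H(x,0,0)\ge\inf L$, so the constant $\rho^{-1}\inf L$ is a subsolution.

\textbf{Part (a).}
Let $\psi(x)=\frac1{4\eta}\log(1+|x|^2)$, which differs from $g(|x|)$ by a bounded function. Given $x$, choose a control $a$ attaining $H(x,0,0)$. By \eqref{eq:coercive}, $|f(x,a)|+\norm{\sigma(x,a)}^2\le C\log(2+|x|)$. Since $|\nabla\psi|+\norm{D^2\psi}\le C/(1+|x|)$,
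\[
H(x,\nabla\psi,D^2\psi)\le\cH(x,\nabla\psi,D^2\psi,a)\le H(x,0,0)+C\le\rho\psi(x)+C'.
\]
So $\psi+C'/\rho$ is a supersolution, and Theorem \ref{thm:existence} applies with $g_-=0$ and $g_+=g$.

\textbf{Part (b).}
Under \eqref{eq:safe}, $H(\cdot,0,0)$ is bounded, so large constants are supersolutions. Apply Theorem \ref{thm:existence} with $g_\pm=0$.

\textbf{Part (c).}
Let $v$ be a bounded supersolution and put $\kappa=\min\{\epsilon/2,\ \eta\epsilon^2/(16n)\}$. Fix $x$. The function $v(y)+\kappa\sqrt{1+|y-x|^2}$ attains its minimum at a point $y$ with $|y-x|\le1+\kappa^{-1}\osc v$. Thus $H(y,p,X)\le\rho\sup v$ for some $|p|\le\kappa$ and $X\ge-\kappa I$. We have $B_{\epsilon/2}\subset p+\Delta$ and $\frac12\Tr(SX)\ge-\frac{\eta\epsilon^2}{32}\norm\sigma^2$. By \eqref{eq:coercive}, a control $a$ attaining $H(y,p,X)$ satisfies
\[
L(y,a)+\frac\epsilon4|f(y,a)|+\frac{\eta\epsilon^2}{32}\norm{\sigma(y,a)}^2\le\rho\sup v .
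\]
As $L$ is bounded below, all three terms are bounded independently of $x$. Global Lipschitz continuity transfers these bounds from $(y,a)$ to $(x,a)$, which proves \eqref{eq:safe}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}} \label{app:sharp}
\begin{proof}
In this appendix the state is $z\in\R^n$, and $x=z_1$, $y=z_2$. Subscripts $x,y$ denote partial derivatives, and $e_1,e_2$ are the first two coordinate vectors. Positive constants $c,C$ do not depend on $z$.

\textbf{Step 1: Reductions.}
By Remark \ref{rem:normal} we take $\eta=1$. A substitution $z=Tz'$, with $T$ diagonal and positive, preserves the form of \eqref{eq:pde} and replaces $(f,\sigma,\Delta)$ by $(T^{-1}f,T^{-1}\sigma,T\Delta)$. We use it to arrange that
\[
\max_{\delta\in\Delta}\delta_1=\max_{\delta\in\Delta}\delta_2=1 .
\]
This is harmless. We can carry out the construction in the new variables for $g(t_*\cdot)$ and $\ell(t_*\cdot)$, where $t_*=\min_iT_{ii}$, since these functions satisfy \eqref{eq:converge} and $t_*|z'|\le|z|$. Adding a constant to $g$, we also assume that $g\ge2$.

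Extend $g$ and $\ell$ to $(-\infty,0)$ by their values at $0$. The even probability density $K(t)=\frac12\sech^2t$ satisfies $|K'|\le2K$ and $|K''|\le4K$. Define smooth functions $\gamma$, $G$, $\lambda$ of $x$ by
\[
\gamma=K*(e^{-2g}/\ell),\qquad e^{-2G}=K*e^{-2g},\qquad\lambda=e^{-2G}/\gamma .
\]
For every bounded nonincreasing $h\ge0$,
\[
(K*h)(x)\ge\int_0^\infty K(t)h(x-t)\,dt\ge\tfrac12\max\{h(x),(K*h)(x)\}.
\]
Also $\ell(x-t)\le\ell(x)$ for $t\ge0$. These facts give
\begin{equation} \label{eq:reg}
\begin{gathered}
2\le G\le g+1,\qquad0\le G'\le1,\qquad|G''|\le4,\qquad1\le\lambda\le2\ell,\\
\lambda\le1/\gamma\le2\ell e^{2g},\qquad\gamma'\le0,\qquad|\gamma'|,\,|\gamma''|\le4\gamma .
\end{gathered}
\end{equation}
Since $K$ has a finite first moment, \eqref{eq:converge} and Fubini's theorem give $\int_0^\infty\gamma<\infty$.

\textbf{Step 2: The two functions.}
Let $\chi_0$ be smooth and nondecreasing, with $\chi_0(t)=t$ for $t\ge0$ and $\chi_0(t)=-1$ for $t\le-2$. Let $N>0$ be an absolute constant, to be fixed in Step 4. Define
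\begin{gather*}
\xi(z)=G(x)-\log\cosh y+\sech y,\qquad q(y)=\cosh2y+\log\cosh y,\\
v=\chi_0(\xi),\qquad w=\frac{\exp\big(-N\int_x^\infty\gamma\big)}{1+\gamma(x)q(y)},\qquad u=v+w .
\end{gather*}
Then $-1\le v\le g(|z|)+2$ and $0<w<1$. We note that
\[
\cosh^2y\le q\le3\cosh^2y,\qquad4|\tanh y|\cosh^2y\le|q'|\le5\cosh^2y,\qquad |q''|\le5q,
\]
and that $q'$ has the sign of $y$. By \eqref{eq:reg}, $\nabla v$ and $D^2v$ are bounded, $|\nabla w|+\norm{D^2w}\le Cw$, and
\begin{equation} \label{eq:w}
\frac{w_x}w\ge N\gamma,\qquad\frac{w_y}w=-\frac{\gamma q'}{1+\gamma q},\qquad\frac{w_{yy}}w\ge-\frac{\gamma q''}{1+\gamma q}.
\end{equation}

Next, put
\[
b=\tfrac1{100}\sech^2y,\qquad\kappa=4b\tanh y,\qquad F=b\,e_1-(v_y+\kappa)\,e_2,\qquad\widetilde F=e_1-(\tanh y)\,e_2 .
\]
For $\tau=(\tau_1,\tau_2)\in[0,\infty)^2$ and a constant $\nu\in(0,1]$, let
\[
f_\tau=\tau_1F+\tau_2\widetilde F,\qquad S_\tau=\nu I+\tau_1e_2e_2^T,
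\]
and define
\[
\A_\tau[V]=\tfrac12\Tr(S_\tau D^2V)+\max_{\delta\in\Delta}\Big[(\nabla V+\delta)^Tf_\tau+\tfrac12(\nabla V+\delta)^TS_\tau(\nabla V+\delta)\Big].
\]
At each $z$, the difference $\mathcal D(\tau)=\A_\tau[u]-\A_\tau[v]$ is continuous in $\tau$. When $\tau_1=0$, comparing the two brackets for each fixed $\delta$ gives $|\mathcal D(0,\tau_2)-\tau_2\widetilde F^T\nabla w|\le C\nu w$, with $C$ independent of $\nu$ and $\tau_2$. We fix $\nu$ so small that
\begin{equation} \label{eq:D0}
\big|\mathcal D(0,\tau_2)-\tau_2\widetilde F^T\nabla w\big|\le\rho w .
\end{equation}
In particular, $\mathcal D(0,0)\le\rho w$.

We claim that there is a constant $C_0$ such that, for every $z$, some $\tau\in[0,C_0/\gamma(x)]^2$ satisfies
\begin{equation} \label{eq:claim}
\mathcal D(\tau)=\rho w\qquad\text{and}\qquad\rho v-\A_\tau[v]\ge-C_0\lambda(x).
\end{equation}

\textbf{Step 3: Proof of the claim where $x\le0$ or $\xi\le0$.}
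By \eqref{eq:w},
\[
\frac{\widetilde F^T\nabla w}w\ge N\gamma+|\tanh y|\,\frac{\gamma|q'|}{1+\gamma q}.
\]
If $x\le0$, the first term is at least $N\gamma(0)$. If $\xi\le0$, then $\cosh y\ge e^G\ge e^2$. In that case $|\tanh y|\ge\frac34$, $|q'|\ge q$ and $\gamma q\ge\gamma e^{2G}=1/\lambda$, so the second term is at least $\frac34(1+\lambda)^{-1}$. In both cases $\widetilde F^T\nabla w\ge cw/\lambda$.

By \eqref{eq:D0} and the intermediate value theorem, $\mathcal D(0,\tau_2)=\rho w$ for some $0\le\tau_2\le C\lambda\le C/\gamma$. For this choice, $\A_{(0,\tau_2)}[v]\le C(1+\tau_2)\le C\lambda$. Since $v\ge-1$ and $\lambda\ge1$, \eqref{eq:claim} follows.

\textbf{Step 4: Proof of the claim where $x>0$ and $\xi>0$.}
Here $v=\xi$ near $z$, and we take $\tau_2=0$. Define
\[
\A^\circ[V]=\tfrac12V_{yy}+\max_{\delta\in\Delta}\Big[(\nabla V+\delta)^TF+\tfrac12(V_y+\delta_2)^2\Big].
\]
The first and second derivatives of $u$ and $v$ are bounded, so for all $\tau_1\ge0$
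\begin{equation} \label{eq:Acirc}
\big|\A_{(\tau_1,0)}[V]-\tau_1\A^\circ[V]\big|\le C\qquad(V=u,v).
\end{equation}
For $V=v$, the bracket in $\A^\circ$ equals
\begin{equation} \label{eq:bracket}
(v_x+\delta_1)\,b+\tfrac12(\delta_2-\kappa)^2-\tfrac12(v_y+\kappa)^2 .
\end{equation}
We have $0\le v_x\le1$ and $v_y=-(1+\sech y)\tanh y$. Thus $|v_y|\le2$, and
\[
v_{yy}+1-v_y^2=-\sech y-\sech^2y\,\tanh^2y\le-\sech y .
\]
Expanding \eqref{eq:bracket}, we obtain
\begin{equation} \label{eq:Av}
\A^\circ[v]\le\tfrac12(v_{yy}+1-v_y^2)+2b+3|\kappa|\le-\tfrac12\sech y+14b\le0 .
\end{equation}

Now let $\delta$ maximize \eqref{eq:bracket} over $\Delta$, and put $\vartheta=-\delta_2\sgn y\in[-1,1]$. Using the same $\delta$ in $\A^\circ[u]$, and then \eqref{eq:w}, we get
\begin{equation} \label{eq:diff}
\A^\circ[u]-\A^\circ[v]\ge\tfrac12w_{yy}+b\,w_x+(\delta_2-\kappa)w_y\ge\frac{\gamma w}{1+\gamma q}\Big(Nb+\vartheta|q'|-\tfrac12q''\Big).
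\end{equation}
Suppose that $|y|\ge1$, so that $|\kappa|\ge3b$. Compare $\delta$ in \eqref{eq:bracket} with a point of $\Delta$ whose second coordinate is $-\sgn y$. This gives $(1+|\kappa|)^2-(\vartheta+|\kappa|)^2\le4b$, that is,
\[
(1-\vartheta)(1+\vartheta+2|\kappa|)\le4b .
\]
If $\vartheta\le0$, the left side would be at least $6b$. So $\vartheta>0$, and hence $1-\vartheta\le4b$ and $(1-\vartheta)|q'|\le\frac15$. Moreover,
\[
|q'|-\tfrac12q''=|\tanh y|-2e^{-2|y|}-\tfrac12\sech^2y\ge1-4\sech^2y .
\]
For $|y|\ge1$, the last factor in \eqref{eq:diff} is therefore at least $\frac45+(\frac N{100}-4)\sech^2y$. For $|y|\le1$, it is at least $\frac N{100}\sech^21-\max_{[-1,1]}(|q'|+\frac12q'')$. We fix the absolute constant $N$ so that both bounds are at least $\frac12$.

In the present region $\cosh y\le e^{G+1}$, so $\gamma q\le3e^2/\lambda\le3e^2$. Also $\int_x^\infty\gamma\le\int_0^\infty\gamma<\infty$. Hence $w/(1+\gamma q)\ge c$, and \eqref{eq:diff} gives $\A^\circ[u]-\A^\circ[v]\ge c\gamma$. By \eqref{eq:Acirc}, $\mathcal D(\tau_1,0)\ge c\gamma\tau_1-C$. Since $\mathcal D(0,0)\le\rho w\le\rho$, there is $0\le\tau_1\le C/\gamma$ with $\mathcal D(\tau_1,0)=\rho w$. By \eqref{eq:Acirc} and \eqref{eq:Av}, $\A_{(\tau_1,0)}[v]\le C$. This proves \eqref{eq:claim}.

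\textbf{Step 5: The control problem.}
For $a\in\U=[0,1]^2$, put $\tau=C_0a/\gamma(x)$ and
\[
f(z,a)=f_\tau,\qquad\sigma(z,a)=S_\tau^{1/2},\qquad
L(z,a)=\max\big\{\rho v-\A_\tau[v],\ \rho u-\A_\tau[u],\ -C_0\lambda(x)\big\}.
\]
Then $f$ and $\sigma$ are smooth, $\sigma\sigma^T\ge\nu I$, and $L$ is locally Lipschitz. By \eqref{eq:reg} and $|u|+|v|\le Ce^{2G}\le C/\gamma$,
\[
L\ge-2C_0\ell(|z|),\qquad|f|+\norm\sigma^2+|L|\le C/\gamma(x)\le C\ell(|z|)e^{2g(|z|)} .
\]
For $V=u$ and for $V=v$, the definition of $L$ gives
\[
\cH(z,\nabla V,D^2V,a)=L(z,a)+\A_\tau[V]\ge\rho V\qquad\text{for every }a\in\U.
\]
At the control supplied by \eqref{eq:claim}, the first two entries in the maximum defining $L$ are equal, and they are at least the third. So equality holds at this control, for both $u$ and $v$. Both functions are thus classical solutions of \eqref{eq:pde}, and hence viscosity solutions.
\end{proof}

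\end{appendices}

\end{document}
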